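# Random Spiking Neural Networks are Stable at Every Width: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Araya, Datres and Kutyniok proved that a wide spiking neural network with Gaussian weights rarely changes its prediction when a few input bits are flipped. We give a short, self-contained proof. The spike train of a neuron is determined by its rounded cumulative inputs, and rounding rarely separates two nearby Gaussian variables. Jensen's inequality then carries this estimate through the layers. The resulting bound implies the original one, holds for every width and perturbation size, and improves the exponent at depth $L$ from $2^{-(2L+1)}$ to $2^{-L}$.

## 1 Introduction

Spiking Neural Networks (SNNs) communicate through binary events, so their response to noise is a question about Boolean functions. Araya, Datres and Kutyniok [1] studied this question for discrete-time Leaky Integrate-and-Fire (LIF) networks with random weights. Their main result [1, Theorem 2] concerns a classifier with depth $L$, width $n$, latency $T$, threshold $\theta$ and $n_L$ classes. Suppose that at most a fraction $\nu=\mathcal O(1/\sqrt n)$ of the input bits is flipped at each time. Then, for large $n$, the label changes with probability at most

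$$
n_LT^4C(1+\theta)\,\nu^{1/2^{2L+1}}\log^{3/2}n+(L-1)e^{-c\nu^{1/2^{2L-1}}n}, \tag{1}
$$

where $C,c>0$ are absolute constants.

Their proof, as outlined in Section 4 of the full version of [1], meets three difficulties. Resets make the effective threshold depend on the weights. Sums of time-varying inputs leave the hypercube. Finally, the number of disturbed neurons is controlled in each layer by Chernoff bounds, which need large width.

**Contributions.** We prove (1) in three steps, each of which removes one of these difficulties.

1. *Resets.* The effective threshold is always a positive integer multiple of $\theta$. Rounding down to such multiples therefore preserves the spike train, and we never need to condition on past spikes.
2. *Time-varying inputs.* One estimate for rounded Gaussian projections applies to all pairs of vectors. It needs no case distinction on their norms and no bounds on bivariate Gaussian distribution functions.
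3. *Depth.* We track only the expected fraction of disturbed neurons, so no concentration inequality is needed.

The argument uses no result from [1]. It gives the stronger bound $n_L(16T^4/\theta^2)^{1-2^{-L}}\nu^{2^{-L}}$, with no restriction on $n$ or $\nu$.

**Related Works.** The only earlier proof of (1) that we know is that of [1], and we keep its plan of treating one neuron first. The layer-by-layer count of disagreements comes from Jonasson, Steif and Zetterqvist [2]. They study sign networks without time dynamics, and compute the disagreement probability at threshold zero in polar coordinates. Jonasson [3] adds random biases to that model.

The view of an integrate-and-fire neuron as a quantizer of its accumulated input is known; see Moser, Lunglmayr and Werzi [4, 5]. Rounded Gaussian projections with a uniform random offset are used in hashing [6] and in quantized embeddings, where Jacques [7] relates them to Buffon's needle. Li, Mitzenmacher and Shrivastava [8] give an integral formula for the collision probability of unit vectors without an offset. Our lemma is an elementary estimate of the same type, in which the random radius of a planar Gaussian does the work of the offset.

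**Notation.** We write $[a]=\{1,\dots,a\}$, $d_H$ for the Hamming distance and $\|\cdot\|$ for the Euclidean norm. Thus $\|x-y\|=2\sqrt{d_H(x,y)}$ on $\{-1,1\}^n$. Logarithms are natural and $\operatorname{sign}(0)=1$. The rounding map is

$$
q(z)=\max\{0,\lfloor z\rfloor\}=\sum_{j\ge1}\mathbf 1[z\ge j].
$$

## 2 The Discrete-Time LIF Model

We use the model of [1]. A *sign leaky integrate-and-fire* (sLIF) neuron has weights $w\in\mathbb R^n$, leak $\beta\in[0,1]$ and threshold $\theta>0$. On input $x=(x_t)_{t\in[T]}$ with $x_t\in\{-1,1\}^n$, its potential and output are given by

$$
u_t=\beta u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta). \tag{2}
$$

The recursion starts from $u_0=0$ and $s_0=\operatorname{sign}(u_0-\theta)=-1$. The neuron *spikes* at time $t$ if $s_t=1$, and $(s_t)_{t\in[T]}$ is its *spike train*.

**Networks.** Set $s^{(0)}_t=x_t$. Layer $l\in[L]$ consists of $n_l$ neurons, whose weight vectors are the rows of $W^{(l)}\in\mathbb R^{n_l\times n_{l-1}}$. Each receives the sequence $(s^{(l-1)}_t)_{t\in[T]}$, and their outputs at time $t$ form the vector $s^{(l)}_t$. The classifier is

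$$
f^{L,T}(x,W)=\arg\max_{i\in[n_L]}\sum_{t=1}^Ts^{(L)}_{t,i},
$$

with ties resolved by any fixed rule.

**Assumptions.** As in [1], $\beta=1$, $n_0=\dots=n_{L-1}=n$, and all weights are independent $\mathcal N(0,1/n)$ variables.

## 3 Noise Sensitivity of Boolean Functions

This section is needed only for Corollary 3. Let $x$ be uniform on $\{-1,1\}^n$, and obtain $y$ by flipping each bit of $x$ independently with probability $\nu$. The *noise sensitivity* of $f:\{-1,1\}^n\to\{-1,1\}$ is $\mathbf{NS}_\nu(f)=\mathbb P[f(x)\ne f(y)]$. For a random function $f$, put $\mathbf{ENS}_\nu=\mathbb E_f\,\mathbf{NS}_\nu(f)$.

Let $\hat f(S)=\mathbb E_x[f(x)\prod_{i\in S}x_i]$ denote the Fourier–Walsh coefficients. By [9, Proposition 3.3],

$$
\sum_{|S|>1/\nu}\hat f(S)^2\le3\,\mathbf{NS}_\nu(f)\qquad\text{for }0<\nu\le\tfrac12. \tag{3}
$$

## 4 Noise Stability of SNN Classifiers

We begin with the only Gaussian computation in the proof.

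**Lemma** (Gaussian rounding). *Let $g\sim\mathcal N(0,I_n)$. For all $a,b\in\mathbb R^n$,*

$$
\mathbb P\big[q(g^\top a)\ne q(g^\top b)\big]\le2\|a-b\|.
$$

*Proof.* Both sides depend only on the Gram matrix of $a$ and $b$, so we may take $n=2$. Write $g=R\omega$, where $\omega$ is uniform on the unit circle, $R$ is independent of $\omega$, and $\mathbb P[R\ge r]=e^{-r^2/2}$ for $r\ge0$.

Put $F(z)=\mathbb E\,q(Rz)$. Then $F(z)=0$ for $z\le0$ and $F(z)=\sum_{j\ge1}e^{-j^2/(2z^2)}$ for $z>0$, so $F$ is continuous. For $z>0$, differentiate termwise and use $r^2\le\frac4e e^{r^2/4}$:

$$
0\le F'(z)=\frac1z\sum_{j\ge1}(j/z)^2e^{-(j/z)^2/2}
\le\frac4e\cdot\frac1z\sum_{j\ge1}e^{-(j/z)^2/4}
\le\frac4e\int_0^\infty e^{-r^2/4}\,dr=\frac{4\sqrt\pi}{e}<\pi .
$$

Hence $F$ is $\pi$-Lipschitz on $\mathbb R$.

Since $q$ is nondecreasing, for fixed $\omega$ the integer $q(R\omega^\top a)-q(R\omega^\top b)$ is either nonnegative for all $R$ or nonpositive for all $R$. Averaging over $R$ first therefore gives

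$$
\begin{aligned}
\mathbb P\big[q(g^\top a)\ne q(g^\top b)\big]
&\le\mathbb E\big|q(g^\top a)-q(g^\top b)\big|
=\mathbb E\big|F(\omega^\top a)-F(\omega^\top b)\big|\\
&\le\pi\,\mathbb E|\omega^\top(a-b)|=2\|a-b\|.\qquad\square
\end{aligned}
$$

For a single neuron, the lemma controls the whole spike train at once.

**Theorem 1** (Single neuron stability). *Let $w\sim\mathcal N(0,I_n/n)$, and let $x,y$ be any two input sequences. Put $\nu_k=d_H(x_k,y_k)/n$ and $\bar\nu_t=\frac1t\sum_{k\le t}\nu_k$. For every $t\in[T]$,*

$$
\mathbb P_w\big[s_k(x)\ne s_k(y)\text{ for some }k\le t\big]\le\frac{4t^2}{\theta}\sqrt{\bar\nu_t}.
$$

*Proof.* Let $X_k=x_1+\dots+x_k$ and $Y_k=y_1+\dots+y_k$. On input $x$, let $N_k$ be the number of spikes up to time $k$, with $N_0=0$. Summing (2) gives $u_k=w^\top X_k-\theta N_{k-1}$. As $N_{k-1}+1$ is a positive integer,

$$
s_k=1\iff w^\top X_k/\theta\ge N_{k-1}+1\iff q(w^\top X_k/\theta)\ge N_{k-1}+1. \tag{4}
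$$

Thus the integers $q(w^\top X_k/\theta)$, $k\le t$, determine $s_1,\dots,s_t$ recursively. The two spike trains can differ by time $t$ only if $q(w^\top X_k/\theta)\ne q(w^\top Y_k/\theta)$ for some $k\le t$.

For each $k\le t$, the triangle and Cauchy–Schwarz inequalities give

$$
\|X_k-Y_k\|\le\sum_{i\le t}2\sqrt{n\nu_i}\le2t\sqrt{n\bar\nu_t}.
$$

Apply the lemma with $g=\sqrt n\,w$, $a=X_k/(\theta\sqrt n)$ and $b=Y_k/(\theta\sqrt n)$. Each of the $t$ events has probability at most $4t\sqrt{\bar\nu_t}/\theta$, and a union bound finishes the proof. $\square$

This bound is concave in the size of the perturbation and valid for every size. We can therefore average it over the earlier layers.

**Theorem 2** (Multi-layer SNN stability). *Let $n,L,T,n_L\ge1$, $\theta>0$ and $\nu\in[0,1]$, and put $\kappa=16T^4/\theta^2$. If $d_H(x_t,y_t)\le\nu n$ for all $t\in[T]$, then*

$$
\mathbb P_W\big[f^{L,T}(x,W)\ne f^{L,T}(y,W)\big]\le n_L\,\kappa^{1-2^{-L}}\nu^{2^{-L}}. \tag{5}
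$$

*In particular, the bound (1) holds with $C=16$ and any $c>0$ for all $n\ge\max\{3,\exp(\theta^{-4/3})\}$.*

*Proof.* Let $\rho_l$ be the fraction of neurons in layer $l$ whose spike trains under $x$ and $y$ are not identical, and set $\rho_0=\nu$.

Condition on $W^{(1)},\dots,W^{(l-1)}$. The two sequences entering layer $l$ are now fixed, and at each time they differ in at most $\rho_{l-1}n$ coordinates. Each row of $W^{(l)}$ still has law $\mathcal N(0,I_n/n)$. By Theorem 1, each neuron of layer $l$ changes its spike train with conditional probability at most $\sqrt{\kappa\rho_{l-1}}$. Linearity of expectation and Jensen's inequality yield

$$
\mathbb E\rho_l\le\mathbb E\sqrt{\kappa\rho_{l-1}}\le\sqrt{\kappa\,\mathbb E\rho_{l-1}} .
$$

By induction, $\mathbb E\rho_L\le\kappa^{1-2^{-L}}\nu^{2^{-L}}$. The label can change only if $n_L\rho_L\ge1$, which has probability at most $n_L\mathbb E\rho_L$. This proves (5).

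For $n$ in the stated range, $\log^{3/2}n\ge\max\{1,\theta^{-2}\}$. Hence

$$
\kappa^{1-2^{-L}}\le\max\{1,\kappa\}\le16T^4\log^{3/2}n .
$$

Since also $\nu^{2^{-L}}\le\nu^{1/2^{2L+1}}$, the right side of (5) is at most the first term of (1). $\square$

This completes the proof of the main theorem of [1]. The width needed to pass from (5) to (1) depends only on $\theta$. For the value $\theta=1/2$ used in the experiments of [1], any $n\ge13$ suffices. Section 5 shows that some dependence on $\theta$ is necessary.

Now take $n_L=2$, with labels $\pm1$, and static inputs $x_1=\dots=x_T$. The classifier is then a random Boolean function $f_W$ on $\{-1,1\}^n$.

**Corollary 3** (Expected noise sensitivity). *For every $n\ge1$, every $\nu\in[0,1]$ and every real $k\ge2$,*

$$
\mathbf{ENS}_\nu\le2\kappa^{1-2^{-L}}\nu^{2^{-L}},\qquad
\mathbb E_W\sum_{|S|>k}\hat f_W(S)^2\le6\kappa^{1-2^{-L}}k^{-2^{-L}}.
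$$

*Proof.* Condition on the pair $x,y$ of Section 3, and apply (5) with $d_H(x,y)/n$ in place of $\nu$. This fraction has mean $\nu$, so Jensen's inequality gives the first bound. The second follows from (3) with $\nu=1/k$. $\square$

This implies the corresponding corollary of [1], with $C_{T,\theta}=6\max\{1,\kappa\}$. It also shows that all but $\epsilon$ of the expected Fourier weight lies below a degree that is independent of $n$.

**Remarks.** The following are not needed for Theorem 2.

*The single-neuron bound of [1].* Theorem 1 gives the bound $C(1+\theta)t^2\sqrt{\bar\nu_t}\log n$ of [1, Theorem 1], with $C=4$, once $\log n\ge1/\theta$.

For static inputs no such condition is needed. Let $x,y$ be at distance $\nu n$. As in [2, Lemma 3.1], use the independent variables

$$
M=\tfrac12w^\top(x+y)\sim\mathcal N(0,1-\nu),\qquad D=\tfrac12w^\top(x-y)\sim\mathcal N(0,\nu).
$$

By (4), the spike trains differ by time $t$ only if $|M-j\theta/k|\le|D|$ for some $1\le j\le k\le t$. For $\nu\le1/2$, each of these events has probability at most $2\,\mathbb E|D|/\sqrt{2\pi(1-\nu)}\le\sqrt{2\nu}$. The total is at most $t^2\sqrt{2\nu}$, a bound that holds trivially for $\nu>1/2$. This recovers the static case of [1, Theorem 1].

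*Leak.* For $\beta<1$, put $X_k=\sum_{i\le k}\beta^{k-i}x_i$. The neuron spikes at time $k$ exactly when $q(w^\top X_k/h)\ge1$, where $h\ge\theta$ is one of at most $2^{k-1}$ deterministic levels, selected by the earlier spikes. Apply the lemma to each of the fewer than $2^T$ pairs $(k,h)$. The same argument then gives (5) with $\kappa=16T^24^T/\theta^2$.

## 5 Examples

**The meaning of "large $n$" in (1) must depend on $\theta$.** Take $L=1$, $T=2$, $n_L=2$ and $\theta=n^{-1/2}$. Let

$$
x_1=y_1=\mathbf 1,\qquad x_2=-\mathbf 1,\qquad y_2=-\mathbf 1+2e_1,
$$

where $\mathbf 1$ is the all-ones vector. Then $\nu=1/n$, $X_2=0$ and $Y_2=2e_1$.

A neuron with $w^\top\mathbf 1<0$ is silent on $x$. On $y$ it spikes at time $2$ if $\sqrt n\,w_1\ge1/2$, and is silent otherwise. The variables $w^\top\mathbf 1$ and $\sqrt n\,w_1$ are standard Gaussians with correlation $n^{-1/2}$, so both cases have probability bounded away from zero as $n\to\infty$.

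Call the output neuron that wins when both are silent the *default* neuron. With probability bounded away from zero, the default neuron is silent on both inputs while the other spikes only on $y$. The label then changes, although (1) tends to zero. So (1) cannot hold beyond a width chosen independently of $\theta$. The same example shows that [1, Theorem 1], for time-varying inputs, requires $n$ to be large in terms of $\theta$.

**The exponent $2^{-L}$ is optimal among bounds independent of the width.** Fix $\theta$ and $L$, and take $T=1$, $n_L=2$. A neuron distinguishes inputs at relative distance $\nu$ with probability $\varphi(\nu)=\mathbb P[|M-\theta|\le|D|]$, with $M,D$ as above. The function $\varphi$ is continuous, and conditioning on $D$ gives $\varphi(\nu)\sim\frac2\pi e^{-\theta^2/2}\sqrt\nu$ as $\nu\to0$.

Take inputs at distance $\lfloor\nu n\rfloor$, and let $\rho_0$ be their relative distance. In each hidden layer, the conditional law of $n\rho_l$ is $\operatorname{Bin}(n,\varphi(\rho_{l-1}))$. By Chebyshev's inequality and induction, $\varphi(\rho_{L-1})$ converges in probability, as $n\to\infty$, to the $L$-fold iterate $p=\varphi^{\circ L}(\nu)$.

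The label changes if the default neuron is silent on both inputs and the other neuron distinguishes them. These events are independent given the hidden layers. The lower limit of the probability of a label change is therefore at least $(\frac12-p)p$, which has order $\nu^{2^{-L}}$ as $\nu\to0$.

## 6 Conclusion

The stability theorem of [1] follows from a rounding identity, one planar Gaussian estimate and Jensen's inequality. Large width plays no role in the argument, and the logarithmic factor and the exponential term in (1) disappear for fixed $\theta$.

**Future directions.** We have not determined the optimal dependence on $T$. For leaky neurons our bound is exponential in $T$, and a polynomial bound would need a substitute for the equally spaced levels in (4).
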